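# The Arithmetic of Sorting in the Santa Fe Bar Problem

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper asks how long low-rationality learners take to settle in the uniform Santa Fe bar problem (SFBP). The $N$ players use exponential weights with a fixed rate $\beta$, start from equal weights, and evaluate both actions against the others' realized choices. They eventually sort into $c$ regulars and $N-c$ players who stay home. As $N\to\infty$ with $c/N\to\rho\in(0,1)$, the sorting time $T$ depends on the arithmetic of $\alpha$, the value of attending.

If $\alpha$ is rational, then $T=e^{(\Lambda+o(1))N}$ in probability, for an explicit $\Lambda$. For rational $\beta$, this rate is positive unless $\rho=1/2$ and $\alpha$ has an even denominator. If $\alpha$ is irrational with irrationality exponent below 3, as almost every number is, then $T/N$ converges in distribution. The limit does not depend on $\alpha$, and its mean is asymptotic to $\frac12\ln(1/\beta)$ as $\beta\to0$. The exponent 3 is sharp: above it, for almost every $\rho$, $T$ is superlinear along a subsequence. As an application, a budget-balanced entry fee yields efficient and nearly equal payoffs in linear time.

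## 1. Introduction

In Arthur's problem [2], $N$ people decide repeatedly whether to visit a bar of capacity $c$. A visit pays $\alpha$ if at most $c$ people attend, and $\alpha-1$ otherwise. Staying home pays 0. The source paper [1] simulates the exponential weights algorithm of Freund and Schapire [11] in this game. It observes attendance centered on $c$ and interprets this as the symmetric equilibrium, which is fair but inefficient. The pure equilibria, in which the same $c$ people always go, are efficient but unfair.

How many nights pass before such learners reach a pure equilibrium?

Here is the intuition behind the answer. When the bar has a spare seat, everyone learns that going was a good idea. When it is crowded, everyone learns the opposite. Only when it is *exactly full* do players learn different things: those inside were right to go, and those outside were right to stay home. Sorting therefore needs full nights, and these need the players' scores to lie within about $N^{-1/2}$ of a particular position.

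But whatever has happened, a player's cumulative payoff from going on $t$ nights is $\alpha t$ modulo 1. If $\alpha$ is rational, the scores lie on a lattice, which typically misses the required position. If $\alpha$ is irrational, they sweep through it.

### 1.1 Arithmetic Implications

Fix $\beta>0$, let $c/N\to\rho\in(0,1)$, and write $\mu$ for the irrationality exponent of $\alpha$. We prove the following.

| Value of attending | Sorting time | Theorem |
|---|---|---|
| rational | $N^{-1}\ln T\to\Lambda$, positive for all but finitely many $\rho$ | 5.1 |
| irrational, $\mu<3$ | $T/N$ has a limit law independent of $\alpha$ | 7.1 |
| irrational, $3<\mu<\infty$ | $T\le N^{(\mu-1)/2+o(1)}$; attained along a subsequence for almost every $\rho$, with $c=\lfloor\rho N\rfloor$ | 6.1, 7.1 |

### 1.2 Game-Theoretic Implications

Sorting itself is a known phenomenon. Duffy and Hopkins [10] prove it for reinforcement learning and stochastic fictitious play in market entry games, and Whitehead [19] treats SFBP. Marsili, Challet and Zecchina [16] show how much depends on whether players account for their own effect on attendance. Kleinberg, Piliouras and Tardos [14] obtain pure equilibria under multiplicative updates in generic congestion games.

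The Markov chain studied here is that of D'Andrea, Gensbittel and Renault [7]. They characterize its possible limits and prove convergence in strong coordination games. The closest estimates of sorting *times* are those of Perepelitsa [17] and of Bou Dagher, Perepelitsa and Zatorska [5]. Those concern a mean-field PDE for reinforcement learning with linear payoffs. Our results concern the finite stochastic process, up to the last deviation of the last player.

### 1.3 Computer Science Implications

Anagnostides, Panageas, Patris and Sandholm [3] construct potential games in which multiplicative weights needs exponential time. Here exponential time arises in a symmetric two-action congestion game. We find the exact exponent and show that an arbitrarily small change of payoffs removes the delay. The target is different, however: [3] concerns approximate equilibrium, whereas we wait for play to settle.

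The proof splits the process into a rotation and an urn. Rotation-like behavior of deterministic multiplicative weights was studied by Bielawski et al. [4]. For $c=1$, the urn is a strongly reinforced Pólya urn, whose fixation follows from Rubin's theorem [9]. We control it for large $c$ by comparing it with a time reversal, a device familiar from entropy production in statistical mechanics.

### 1.4 Economic Implications

The source paper proposes a redistributed entry fee to reconcile fairness with efficiency. Section 8 gives a variant that also controls the speed of learning.

## 2. Formalization

Fix $1\le c<N$, $\alpha\in(0,1)$ and $\beta>0$. Put
$$\eta=\ln(1+\beta),\qquad \gamma=1-e^{-\eta},\qquad \sigma(u)=\frac1{1+e^{-u}}.$$
On night $t=0,1,\dots$, each player $n$ goes independently with probability $\sigma(\eta z_n^t)$. If $S^t$ is the set of players who go, then
$$z_n^0=0,\qquad z_n^{t+1}=z_n^t+\alpha-\mathbf 1\{|S^t\setminus\{n\}|\ge c\}.$$

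This is Equation (3) of [1] with the standard counterfactual, in which a player who imagines going counts herself among the guests. That equation can also be read as holding total attendance fixed. Under that reading all scores stay equal, and the results below do not apply.

**Definition 2.1** The *sorting time* $T$ is the least $t$ such that $|S^t|=c$ and $S^t=S^{t+1}=\cdots$.

Call a night *slack*, *full* or *crowded* according as attendance is below, equal to or above $c$. *Epoch* $j$ consists of the nights preceded by exactly $j$ full nights. It begins on night $t_j$ and ends with a full night, whose guest list is denoted $A_j$. Let $k^j=\sum_{i<j}\mathbf 1_{A_i}$.

In epoch $j$ we have $z^t_n=x^t+k^j_n$. The common score $x^t$ starts at 0, gains $\alpha$ on slack nights, and gains $\alpha-1$ on all others. In particular,
$$x^t\equiv\alpha t\pmod 1. \tag{1}$$
Given that a night with counts $k$ is full, its guest list has the law
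$$P_k(A)\propto\exp\Big(\eta\sum_{n\in A}k_n\Big),\qquad |A|=c. \tag{2}$$
This does not involve $x^t$. Every epoch ends almost surely (Lemma 4.3), so $(k^j)$ is a Markov chain whose law does not depend on $\alpha$. We call it the *urn*.

For counts $k$, we use the following notation.

- The *threshold* $\theta(k)$ is defined by $\sum_np_n=c$, where $p_n=\sigma(\eta(\theta+k_n))$.
- $\pi_n=P_k(n\in A)$.
- $V=\sum_np_n(1-p_n)$ and $U=\sum_n\pi_n(1-\pi_n)$.
- $B$ is the set of the $c$ players with the largest counts, with ties broken by index.
- $f(y)$ is the probability of a full night when the common score is $\theta+y$.

A subscript $j$ on $V$, $U$ or $B$ means evaluation at $k^j$. For a night $t$ in epoch $j$, write $y^t=x^t-\theta(k^j)$ and $f^t=f(y^t)$.

**Definition 2.2** The *typical player* is the Markov chain with $X_0=0$ in which $X_{j+1}=X_j+1$ with probability $\sigma(\eta(\vartheta_j+X_j))$, and $X_{j+1}=X_j$ otherwise. The numbers $\vartheta_j$ and $v_j$ are given recursively by
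$$\mathbb E\,\sigma(\eta(\vartheta_j+X_j))=\rho,\qquad v_j=\mathbb E\,\sigma'(\eta(\vartheta_j+X_j)).$$
They depend only on $\rho$ and $\beta$.

Limits in $N$ are taken with $\alpha,\beta$ fixed and $c/N\to\rho\in(0,1)$. The positive constants $C,\kappa$ may change from line to line. In Section 4 they depend only on $\alpha$ and $\beta$. Afterwards they may also depend on $\rho$ and on a fixed epoch index.

For irrational $\alpha$, let $a_i/q_i$ be its continued fraction convergents. Then $|\alpha-a_i/q_i|<1/(q_iq_{i+1})$, and the irrationality exponent is
$$\mu=1+\limsup_i\frac{\ln q_{i+1}}{\ln q_i}.$$
It equals 2 for almost every $\alpha$ and, by Roth's theorem, for every algebraic irrational [6].

We use five published facts.

- **(F1)** The mass function of a sum of independent Bernoulli variables with mean $m$ is nondecreasing up to $\lfloor m\rfloor$ and nonincreasing from $\lceil m\rceil$ on [8].
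- **(F2)** If such a sum has integer mean $m$ and variance $V$, it equals $m$ with probability $(2\pi V)^{-1/2}+O(1/V)$, with an absolute constant [18].
- **(F3)** Independent Bernoulli variables conditioned on their sum are negatively associated [13]. Hence $\mathbb E\prod_nh_n\le\prod_n\mathbb Eh_n$ whenever $h_n$ is a nonnegative nonincreasing function of the $n$th variable.
- **(F4)** If $g$ has total variation $\mathrm{TV}(g)$ on the circle and $q=q_i$, then $|\sum_{t<q}g(\phi+\alpha t)-q\int g|\le \mathrm{TV}(g)$ for every $\phi$ (Denjoy–Koksma [12]).
- **(F5)** For any strictly increasing sequence of integers $(n_i)$, the sequence $(n_i\phi)$ is equidistributed modulo 1 for almost every $\phi$ (Weyl [15]).

## 3. An Example: The First Full Night

Let $\beta=3$, $c=0.6N$ and $\alpha=1/2$. In epoch 0 all players share a score in $\frac12\mathbb Z$. Their probability of going is therefore one of $\dots,\frac13,\frac12,\frac23,\frac45,\dots$, and is never $0.6$. By the Chernoff bound, each night is full with probability at most $e^{-0.009N}$.

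Now replace $1/2$ by any quadratic irrational, however close. Section 7 shows that, for large $N$, the wait for the first full night is approximately exponential with mean $0.24\,\eta N\approx N/3$. The harder task is to control all the later epochs together.

## 4. Preliminary Results

### One Night

**Lemma 4.1** For all counts $k$:

(a) $f(y)=f(0)e^{-I(y)}$, where $I(y)=\sum_n\ln(1-p_n+p_ne^{\eta y})-\eta cy$ is convex and
$$\tfrac12\eta^2Vy^2e^{-\eta|y|}\le I(y)\le\tfrac12\eta^2Vy^2e^{\eta|y|}.$$

(b) $\kappa\le f(0)\sqrt{1+V}\le C$ and $f(0)\ge1/(N+1)$.

(c) The probability of a slack night when $y>0$, or of a crowded night when $y<0$, is at most $f(y)/(e^{\eta|y|}-1)$.

(d) $\sum_{n\notin B}\pi_n\le2U$ and $V\le8U+2$.

**Proof 4.2** Moving the offset from 0 to $y$ multiplies the probability of attendance $s$ by $e^{\eta y(s-c)-I(y)}$. We have $I(0)=I'(0)=0$. Since $|(\ln\sigma')'|\le1$, the ratio $I''(y)/(\eta^2V)$ lies between $e^{-\eta|y|}$ and $e^{\eta|y|}$. This gives (a).

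By (F1), $c$ is the most likely attendance at offset 0. Together with Chebyshev's inequality and (F2), this gives (b). Summing a geometric series gives (c).

For (d), let $r$ be either $p$ or $\pi$, and put $R(r)=\sum_{n\notin B}r_n=\sum_{n\in B}(1-r_n)$. The $r_n$ are ordered like the $k_n$. So either $r_n\ge\frac12$ throughout $B$, or $r_n\le\frac12$ throughout its complement. Hence
$$R(r)/2\le\sum_n r_n(1-r_n)\le2R(r).$$

At offset 0, the number of guests outside $B$ and the number of absentees in $B$ are independent, and both have mean $R(p)$. The night is full iff they are equal. By (F1), the conditional mass function of their common value is nondecreasing up to $\lfloor R(p)\rfloor$. Thus $R(\pi)\ge\lfloor R(p)\rfloor/2$, and $V\le2R(p)\le4R(\pi)+2\le8U+2$. □

Set
$$d=\min(\alpha,1-\alpha),\quad r_0=d\,\sigma(\eta),\quad \omega=(d-r_0)/2,\quad Y=[\alpha-1-\omega,\ \alpha+\omega].$$
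A *slip* is a slack night with $y^t>\omega$ or a crowded night with $y^t<-\omega$. A night that is neither full nor a slip is *ordinary*.

**Lemma 4.3** An ordinary night reduces $\operatorname{dist}(y^t,Y)$ by at least $d$, or leaves it equal to 0. Any other night increases it by at most 1. Given the past, a slip has probability at most $Cf^t$. Every epoch ends almost surely. Given the history at its start, an epoch has $\mathbb E\sum_t f^t=1$ and contains at most $C$ slips in expectation.

**Proof 4.4** An ordinary night adds $\alpha$ only if $y\le\omega$, and adds $\alpha-1$ only if $y\ge-\omega$. This proves the first claim. A slip moves $y$ by at most 1. A full night lowers $x$ by $1-\alpha$ and lowers $\theta$ by an amount in $[0,1]$, which proves the second claim. The third is Lemma 4.1(c).

The expected sum of $f^t$ over an epoch is the probability that it ends. So this sum and the number of slips are almost surely finite. An endless epoch would then have bounded offsets, hence $f^t$ bounded below, which is a contradiction. □

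### The Urn

**Lemma 4.5** Fix $j$. In probability, the empirical distribution of $k^j$ tends to the law of $X_j$, $\theta(k^j)\to\vartheta_j$, and both $V_j/N$ and $U_j/N$ tend to $v_j$. Moreover, $\Pr[T\ge t_{j+1}]\to1$.

**Proof 4.6** We use induction on $j$. Convergence of the empirical distribution implies that of $\theta$ and of $V/N$. The law $P_k$ is that of independent coins $p_n$, conditioned on an event of probability at least $1/(N+1)$. By Hoeffding's inequality, with probability $1-o(1)$, the number of guests with any given count is within $N^{2/3}$ of its unconditioned mean. This gives the next empirical distribution.

Players with equal counts have equal $\pi_n$, so the same estimate gives $U_j/N\to v_j$. Finally, the $p_n$ in epoch $j+1$ are bounded away from 0 and 1, so $\Pr[A_{j+1}=A_j]\le(N+1)e^{-\Omega(N)}$. □

Let $K$ be the positive root of $\gamma K=2+\ln(1+4K)$. Let $\ell_j=\sum_{n\notin B_j}k^j_n$, and let $H$ denote Shannon entropy.

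**Lemma 4.7** For $J\le j$,
$$H(k^{j+1}\mid k^J)-H(k^j\mid k^J)\ge\gamma\,\mathbb EU_j. \tag{3}$$
Consequently $\sum_j\mathbb EU_j\le KN$, $\ \mathbb E\ell_j\le2KN$, $\ H(k^j)\le\gamma KN$, and $\sum_jv_j\le K$.

**Proof 4.8** Fix $k$ and $A$, and let $A'\sim P_k$. By (2) and (F3),
$$\frac{P_k(A)}{P_{k+\mathbf 1_A}(A)}=\mathbb E\,e^{-\eta|A'\setminus A|}\le\exp\Big(-\gamma\sum_{n\notin A}\pi_n\Big).$$
Taking logarithms and averaging over $A\sim P_k$ gives
$$\mathbb E\ln P_{k^{j+1}}(A_j)-\mathbb E\ln P_{k^j}(A_j)\ge\gamma\,\mathbb EU_j.$$
The pairs $(k^j,A_j)$ and $(k^{j+1},A_j)$ determine each other. So the left side of (3) equals
$$H(A_j\mid k^j,k^J)-H(A_j\mid k^{j+1},k^J).$$
The first entropy is $-\mathbb E\ln P_{k^j}(A_j)$. By Gibbs' inequality, the second is at most $-\mathbb E\ln P_{k^{j+1}}(A_j)$. This proves (3).

Put $s=N^{-1}\sum_{i<j}\mathbb EU_i$. The set $B_{i+1}$ minimizes the total count outside it, so $\ell_{i+1}\le\ell_i+|A_i\setminus B_i|$. Lemma 4.1(d) then gives $\mathbb E\ell_j\le2sN$.

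Let $D_n=j-k_n^j$ for $n\in B_j$, and $D_n=k_n^j$ otherwise. Then $\sum_nD_n=2\ell_j$, and $k_n^j$ is determined by $D_n$ and one bit. A nonnegative integer variable of mean $m$ has entropy at most $1+\ln(1+m)$. By (3) with $J=0$ and concavity,
$$\gamma sN\le H(k^j)\le N\big(2+\ln(1+4s)\big).$$
Hence $s\le K$, and the three bounds follow. The bound on $\sum v_j$ follows from Lemma 4.5. □

For a limit law we also need the late epochs to be negligible, uniformly in $N$.

**Lemma 4.9** $\displaystyle\lim_{J\to\infty}\limsup_{N\to\infty}\frac1N\sum_{j\ge J}\mathbb EU_j=0$.

**Proof 4.10** *Step 1: the typical player.* Let $X_\infty=\lim_j X_j$. At most $c+\ell_j/M$ players have count above $M$, so $\Pr[X_j>M]\le\rho+2K/M$. Since $X_j\le j$ and $\mathbb EX_j=\rho j$, we also have $\Pr[X_j>M]\ge\rho-M/j$. Therefore $\Pr[X_\infty=\infty]=\rho$.

In particular the chain stops with positive probability, which forces $\sum_je^{\eta\vartheta_j}<\infty$. So it can rise $m$ times and then stop:
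$$\delta_m:=\Pr[m\le X_\infty<\infty]>0\quad\text{for every }m.$$

*Step 2: few players waver.* Say that $n$ *wavers* if, for some $j\ge J$, her membership of $A_j$ differs from her membership of $B_J$. Let $w_n=e^{\eta k_n}$ and $\zeta=e_{c-1}(w)/e_c(w)$, where $e_i$ is the $i$th elementary symmetric polynomial. By (2),
$$\frac{\pi_n}{w_n}=\frac1{e_c(w)}\sum_{|A|=c-1,\ n\notin A}\ \prod_{i\in A}w_i.$$
Thus $\pi_n\le w_n\zeta$, and $\sum_{n\in Q}\pi_n/w_n\ge(|Q|-c)\zeta$ for any set $Q$ of more than $c$ players.

One step of the urn lowers the positive quantity $\sum_{n\in Q}1/w_n$ by $\gamma\sum_{n\in Q}\pi_n/w_n$ in expectation. For $Q$ determined by $k^J$, it follows that
$$\mathbb E\Big[\sum_{j\ge J}\zeta_j\ \Big|\ k^J\Big]\le\frac{\sum_{n\in Q}e^{-\eta k_n^J}}{\gamma(|Q|-c)}. \tag{4}$$
Take $Q=\{n:k_n^J\ge m\}$, and let $N\to\infty$ and then $J\to\infty$. By Lemma 4.5 and Step 1, $(|Q|-c)/N\to\delta_m$, and the right side of (4) tends to a limit at most $e^{-\eta m}/\gamma$.

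A player's weight is constant until she next appears on a guest list. So a player with $k^J_n\le M$ ever appears again with probability at most $e^{\eta M}$ times (4). At most $\ell_J/M$ players outside $B_J$ have a count above $M$. In the limit, the expected fraction of players who lie outside $B_J$ and waver is therefore at most
$$2K/M+e^{\eta(M-m)}/\gamma.$$
Letting $m\to\infty$ and then $M\to\infty$ makes this 0.

The complements of the $A_j$ form an urn of type (2), with capacity $N-c$ and counts $j-k^j_n$. The same argument therefore covers the players in $B_J$. So the expected fraction $\epsilon$ of waverers satisfies $\lim_J\limsup_N\epsilon=0$.

*Step 3: entropy.* If $n$ does not waver, $k_n^j$ is determined by $k^J$. If she does, it is determined by $D_n$ and one bit. Let $\epsilon_n$ be her probability of wavering and $h$ the binary entropy function. Then
$$H(k_n^j\mid k^J)\le h(\epsilon_n)+\epsilon_n\big(2+\ln(1+\mathbb ED_n/\epsilon_n)\big).$$
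The right side is jointly concave in $(\epsilon_n,\mathbb ED_n)$. Summing over $n$, applying (3) and letting $j\to\infty$ gives
$$\frac\gamma N\sum_{j\ge J}\mathbb EU_j\le h(\epsilon)+\epsilon\big(2+\ln(1+4K/\epsilon)\big),$$
which tends to 0 with $\epsilon$. □

### The Rotation

For given counts, let $g$ be the 1-periodic function that equals $f$ on $[-r_0,r_0]$ and vanishes on the rest of $[-\frac12,\frac12]$. A point of $Y$ and a point of $[-r_0,r_0]$ differ by at most $1-\omega$, so they are congruent modulo 1 only if they are equal. By (1),
$$y^t\in Y\ \Longrightarrow\ g(\alpha t-\theta)=f^t\,\mathbf 1\{|y^t|\le r_0\}. \tag{5}$$

**Definition 4.11** The *window* $L$ is the least integer such that the sum of $g(\alpha t-\theta)$ over any $L$ consecutive integers $t$ is at least 1. Its value in epoch $j$ is $L_j$.

**Lemma 4.12** (a) Let $\alpha=a/b$ in lowest terms, and $f^*=\max_{x\in b^{-1}\mathbb Z}f(x-\theta)$. Then $L\le b\lceil1/f^*\rceil\le e^{C(1+V)}$.

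(b) There is a $C_0>1$ such that, for irrational $\alpha$, $L\le q_i+C(1+V)$ whenever $q_i\ge C_0\sqrt{1+V}$.

**Proof 4.13** (a) The maximum is attained at one of the two lattice offsets adjacent to 0. Call it $y$ and the other $y'$, so that $|y|+|y'|=1/b\le d$. Since $I(y)\le I(y')$, Lemma 4.1(a) gives $|y|\le e^\eta|y'|$. Hence $|y|\le r_0$ and $g(y)=f^*$. Any $b$ consecutive integers include a $t$ with $\alpha t-\theta\equiv y$, which gives the first inequality. The second follows from Lemma 4.1(a,b).

(b) We have $\mathrm{TV}(g)=2f(0)$ and $\int g\ge\kappa f(0)/\sqrt{1+V}$. For large $C_0$, (F4) shows that any $q_i$ consecutive terms sum to at least $\frac12q_i\int g$. So $L\le q_i+2/\int g$, and Lemma 4.1(b) completes the proof. □

**Theorem 4.14** For each $\epsilon>0$ there is a constant $C_\epsilon$, depending only on $\epsilon,\alpha,\beta$, such that for all $N$, $c$, $J\ge0$, $M\ge1$ and integers $u\ge1$,
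$$\Pr[T>t_J+u]\le\epsilon+\Pr\big[\exists j\ge J:L_j>M(1+V_j)\big]+\frac{CM\sum_{j\ge J}\mathbb EU_j+C|\theta(0)|+CJ+C_\epsilon}{u}.$$
In particular, $T$ is almost surely finite.

**Proof 4.15** Let $o_n$ be the odds that $n$ departs from the profile $B$. Thus $o_n=e^{-\eta z_n}$ on $B$ and $o_n=e^{\eta z_n}$ off it. Put $O=\sum_no_n$.

The profile $B$ is played with probability $\prod_n(1+o_n)^{-1}$, which lies between $1-O$ and $1/(1+O)$. If it is played, it remains the top set, and every $o_n$ is multiplied by at most $e^{-\eta d}$. So once $O\le\epsilon':=\epsilon(1-e^{-\eta d})$, it is played forever with probability at least $1-\epsilon$.

Let $\tau$ be the first night $t\ge t_J$ at whose start $O\le\epsilon'$, or $L>M(1+V)$, or $t=t_J+u$. By Markov's inequality, it suffices to bound $\mathbb E(\tau-t_J)$ by the numerator in the statement. Let $F$ be the number of full nights in $[t_J,\tau)$, and put $\Sigma=\sum_{j\ge J}\mathbb EU_j$.

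Call epoch $j$ *busy* if $U_j\ge1/4$, and *calm* otherwise. By Lemmas 4.1(d) and 4.12, a busy epoch has $1+V_j\le20U_j$. A calm epoch has $V_j\le4$, $L_j\le C$ and $P_{k^j}(B_j)\ge1/2$.

*Nights with $y^t\notin Y$.* By Lemma 4.3, the expected distance to $Y$ at time $t_J$ is at most $|\theta(0)|+CJ$. The expected number of slips in $[t_J,\tau)$ is at most $C\,\mathbb E\sum_{t_J\le t<\tau}f^t=C\,\mathbb EF$. Only slips and full nights increase the distance, and each ordinary night outside $Y$ lowers $\lceil\operatorname{dist}(y^t,Y)/d\rceil$. So the expected number of nights outside $Y$ is at most $C(1+|\theta(0)|+J+\mathbb EF)$.

*Nights with $y^t\in Y$.* Within epoch $j$, these nights form runs, and the number of runs is at most one more than the number of slips. By (5), each block of $L_j$ consecutive nights in a run contributes at least 1 to $\sum f^t$. By Lemma 4.3, the epoch contains at most $CL_j$ such nights in conditional expectation. Among the epochs that begin in $[t_J,\tau)$, the busy ones have $L_j\le20MU_j$, and there are at most $F+1$ calm ones.

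Adding the two counts gives, for some $C_1\ge1$,
$$\mathbb E(\tau-t_J)\le C_1\big(1+|\theta(0)|+J+M\Sigma+\mathbb EF\big). \tag{6}$$

*Full nights.* Put $\kappa_1=1/(2C_1)$. In expectation, at most $4\Sigma$ full nights end busy epochs, and at most $\kappa_1\mathbb E(\tau-t_J)$ have $f^t<\kappa_1$.

Every other full night lies in a calm epoch and has $f^t\ge\kappa_1$. On any night with these two properties, $B$ is played with probability at least $\kappa_1/2$, so $O\le2/\kappa_1$. Choose $m\ge1$ with $2e^{-\eta dm}/\kappa_1\le\epsilon'$. With probability at least $(\kappa_1/2)^m$, the profile $B$ is then played $m$ times in a row, and $\tau$ is reached. So the expected number of such nights before $\tau$ is at most $m(2/\kappa_1)^m$.

Substituting these three bounds in (6), and moving $\frac12\mathbb E(\tau-t_J)$ to the left, proves the inequality. For fixed $N$ the windows are bounded. Taking $J=0$, $M$ large, $u\to\infty$ and $\epsilon\to0$ shows that $T<\infty$ almost surely. □

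## 5. A First Negative Result

Let $\alpha=a/b$ in lowest terms. Define
$$G_j(x)=\mathbb E\ln\big(1+e^{\eta(x+X_j)}\big)-\rho\eta x,\qquad \Lambda_j=\min_{x\in b^{-1}\mathbb Z}G_j(x)-G_j(\vartheta_j).$$
The function $G_j$ is strictly convex with minimum at $\vartheta_j$. As in Lemma 4.1(a), $0\le\Lambda_j\le Cv_j$, and $v_j\to0$. So $\Lambda=\max_j\Lambda_j$ exists.

**Theorem 5.1** If $\alpha=a/b$, then $N^{-1}\ln T\to\Lambda$ in probability. For each $\beta$, we have $\Lambda>0$ for all but at most $b-1$ values of $\rho$. If $\beta$ is rational, or if $\alpha=1/2$, then $\Lambda=0$ iff $\rho=1/2$ and $b$ is even.

**Proof 5.2** By Lemmas 4.1 and 4.5, $N^{-1}\ln(1/f_j^*)\to\Lambda_j$ in probability, where $f_j^*$ is the value of $f^*$ in epoch $j$. By (1), each night of that epoch is full with probability at most $f_j^*$. Hence, for $\delta>0$, with probability tending to 1,
$$T\ge t_{j+1}\ge e^{N(\Lambda_j-\delta)}.$$

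For the upper bound, put $M=e^{N(\Lambda+\delta)}$. By Lemma 4.12(a), for each fixed $j_0$, the first $j_0$ windows are at most $M$ with probability tending to 1. For large $N$, a later window can exceed $M$ only if $\sum_{j\ge j_0}U_j\ge\kappa\delta N$, by Lemmas 4.12(a) and 4.1(d). By Lemma 4.9, this has arbitrarily small probability when $j_0$ is large. Now apply Theorem 4.14 with $J=0$ and $u=\lceil e^{N(\Lambda+2\delta)}\rceil$.

Suppose that $\Lambda=0$. Then every $\vartheta_j$ lies in $b^{-1}\mathbb Z$. Since $\vartheta_0-1<\vartheta_1<\vartheta_0$, we can write $\vartheta_0=m/b$ and $\vartheta_1=(m-i)/b$ with $0<i<b$. Put $w=(1+\beta)^{1/b}$, so that $w^m=\rho/(1-\rho)$. The equation
$$\rho\,\sigma(\eta(\vartheta_1+1))+(1-\rho)\,\sigma(\eta\vartheta_1)=\rho$$
rearranges to
$$w^m(w^{b-i}-1)=w^i-1. \tag{7}$$
So each $i$ determines $\rho$, which leaves at most $b-1$ values.

If $m=0$, then $\rho=1/2$ and (7) gives $b=2i$. If $b=2$, then (7) forces $m=0$. If $m\ne0$, clearing negative powers turns (7) into an integer polynomial equation for $w$ with constant term $\pm1$. Then $1/w$ is an algebraic integer, and so is $w^{-b}=1/(1+\beta)\in(0,1)$. This is impossible for rational $\beta$.

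Conversely, let $\rho=1/2$. By induction, $X_j$ and $j-X_j$ have the same law, and $\vartheta_j=-j/2$. This lies in $b^{-1}\mathbb Z$ when $b$ is even. □

In particular, with payoffs $\pm\frac12$ and capacity 60 percent, as in the introduction of [1], sorting takes exponential time at every fixed learning rate.

## 6. A Second Negative Result

An irrational value of $\alpha$ that is too close to rationals inherits part of their delay.

**Theorem 6.1** Let $\alpha$ be irrational and $c=\lfloor\rho N\rfloor$. Each of the following holds for almost every $\rho$, along some sequence of values $N\to\infty$.

(a) If $q_{i+1}/q_i^2$ is unbounded, then $T/N\to\infty$ in probability.

(b) If $1\le\nu<(\mu-1)/2$, then $\Pr[T\ge N^\nu]\to1$.

**Proof 6.2** Write $q=q_i$ and $q'=q_{i+1}$, and let $\|\cdot\|$ denote distance to $\mathbb Z$. Pass to a subsequence along which $q'/q^2\to\infty$ in case (a), or $\ln q'/\ln q\to\mu-1$ in case (b). Recall that $\vartheta_0=\eta^{-1}\ln(\rho/(1-\rho))$. By (F5), for almost every $\rho$ there is a further subsequence with $\|q\vartheta_0\|\ge1/3$.

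Take $N=\lambda q^2$ for an integer $\lambda\ge1$. Since $\theta=\theta(0)=\vartheta_0+O(1/N)$, its distance from $q^{-1}\mathbb Z$ is at least $1/(4q)$ for large $q$. For $t\le q'/8$, the point $\alpha t$ is within $1/(8q)$ of $ta_i/q$. Therefore $\|\alpha t-\theta\|\ge\frac12\|ta_i/q-\theta\|$. By (1) and Lemma 4.1, such a night in epoch 0 has
$$f^t\le CN^{-1/2}\exp\big(-\kappa N\|ta_i/q-\theta\|^2\big).$$

Over $q$ consecutive nights, $ta_i/q$ visits each multiple of $1/q$ on the circle once. So these bounds sum to at most $CN^{-1/2}e^{-\kappa\lambda}$. Sorting requires a full night, and hence for integers $u\le q'/8$,
$$\Pr[T<u]\le C\,\frac uN\sqrt\lambda\,e^{-\kappa\lambda}+CN^{-1/2}.$$
For (a), take $\lambda=\lceil\sqrt{q'}/q\rceil$ and $u=\lfloor\sqrt\lambda\,N\rfloor$. For (b), take $\lambda=\lceil\ln^2q\rceil$ and $u=\lceil N^\nu\rceil$. In both cases $u\le q'/8$ eventually, and the bound tends to 0. □

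## 7. A Positive Result

**Theorem 7.1** Let $\alpha$ be irrational, and let $c/N\to\rho\in(0,1)$.

(a) If $q_{i+1}=O(q_i^{2\nu})$ for some $\nu\ge1$, then $T/N^\nu$ is bounded in probability.

(b) If $q_{i+1}=o(q_i^2)$, and in particular if $\mu<3$, then
$$\frac TN\ \Longrightarrow\ \Theta:=\eta\sum_{j\ge0}v_j\,\xi_j,$$
where the $\xi_j$ are independent exponential variables of mean 1.

**Proof 7.2** (a) The least $q_i\ge C_0\sqrt{1+V}$ is at most $C(1+V)^\nu$. By Lemma 4.12(b), $L\le CN^{\nu-1}(1+V)$ for all counts. Apply Theorem 4.14 with $J=0$ and $M=CN^{\nu-1}$, together with Lemma 4.7.

(b) Fix $j$ and $u>0$, and condition on the history at time $t_j$. By Lemmas 4.3 and 4.5, we may assume that $V_j=(v_j+o(1))N$ and $\operatorname{dist}(y^{t_j},Y)\le N^{1/4}$. By Lemma 4.1, $f\le CN^{-1/2}$ everywhere, and $f(y)\le e^{-\kappa N}$ for $|y|\ge\min(\omega,r_0)$.

Thus, with probability $1-o(1)$, the epoch has no slip in its first $uN$ nights. In the absence of slips, the offset enters $Y$ within $O(N^{1/4})$ nights, except for a chance $O(N^{-1/4})$ that one of those nights is full. From then on, (5) gives $|f^t-g(\alpha t-\theta)|\le e^{-\kappa N}$. So the epoch lasts more than $uN$ nights with probability
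$$\prod_{t_j\le t<t_j+uN}\big(1-g(\alpha t-\theta)\big)+o(1). \tag{8}$$

Lemma 4.1(a), (F2) and dominated convergence give
$$\int g\sim f(0)\sqrt{\frac{2\pi}{\eta^2V_j}}\sim\frac1{\eta v_jN}.$$
For fixed $\lambda$, the least $q_i\ge\lambda\sqrt N$ is $o(N)$. Letting $\lambda$ grow slowly, we obtain a denominator $q$ with $q/\sqrt N\to\infty$ and $q/N\to0$. Applying (F4) to blocks of length $q$ gives
$$\sum_{t_j\le t<t_j+uN}g(\alpha t-\theta)=\big(uN+O(q)\big)\Big(\int g+O\big(q^{-1}N^{-1/2}\big)\Big)\longrightarrow\frac u{\eta v_j}.$$
Since $\max g\to0$, the expression (8) tends to $e^{-u/(\eta v_j)}$. This limit does not depend on the history, so
$$t_J/N\Longrightarrow\eta\sum_{j<J}v_j\xi_j\quad\text{for every }J.$$

By Lemma 4.5, $T\ge t_J$ with probability tending to 1. By the proof of (a), Theorem 4.14 applies with a constant $M$. Together with Lemma 4.9, it gives
$$\lim_{J\to\infty}\limsup_{N\to\infty}\Pr[T>t_J+\delta N]=0$$
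for every $\delta>0$. Since $\sum_j v_j<\infty$, the claim follows. □

Theorems 6.1(a) and 7.1(a) combine into an exact criterion.

**Corollary 7.3** Let $\alpha$ be irrational and $c=\lfloor\rho N\rfloor$. Then $T/N$ is bounded in probability for every $\rho\in(0,1)$ iff $q_{i+1}=O(q_i^2)$.

One might expect that halving the learning rate doubles the sorting time. In the limit law, the dependence is only logarithmic.

**Theorem 7.4** For every $\rho\in(0,1)$, as $\beta\to0$,
$$\mathbb E\,\Theta\sim\tfrac12\ln(1/\beta)\qquad\text{and}\qquad\operatorname{Var}\Theta\to0.$$

**Proof 7.5** Put $\lambda=\ln(1/\eta)$ and $v=\rho(1-\rho)$. In this proof let $p_j=\sigma(\eta(\vartheta_j+X_j))$ and $W_j=\operatorname{Var}p_j$, so that $v_j=v-W_j$.

Take an independent copy $X'$ of $X$, and let $\Delta_j=X_j-X_j'$. By the mean value theorem, $p_j-p'_j=\eta s_j\Delta_j$ with
$$0\le s_j\le\min\big(\tfrac14,\ v+|p_j-\rho|+|p_j'-\rho|\big).$$
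The conditional mean of $\Delta_{j+1}^2$ is at most $(1+\eta s_j)^2\Delta_j^2+\frac12$. By induction,
$$\mathbb E\Big[\Delta_j^2\exp\Big(-2\eta\sum_{i<j}s_i\Big)\Big]\le j/2. \tag{9}$$

*Lower bound.* Fix $\epsilon\in(0,\frac14)$, and let $j\le n=\lfloor(1-4\epsilon)\lambda/(2\eta v)\rfloor$. Consider the event
$$\eta\sum_{i<j}\big(|p_i-\rho|+|p_i'-\rho|\big)\le\epsilon\lambda.$$
On this event $\exp(2\eta\sum_{i<j}s_i)\le\eta^{2\epsilon-1}$. By (9), it contributes at most $\eta^{1+2\epsilon}n=o(1)$ to $W_j=\frac12\mathbb E(p_j-p_j')^2$. By the Markov and Cauchy–Schwarz inequalities, its complement has probability at most $4\eta^2n\sum_{i<j}W_i/(\epsilon\lambda)^2$. Thus
$$W_j\le o(1)+\frac1{\epsilon^2v^2n}\sum_{i<j}W_i.$$
Gronwall's inequality gives $\max_{j\le n}W_j=o(1)$. Hence $\mathbb E\Theta\ge\eta n(v-o(1))=(\frac12-2\epsilon-o(1))\lambda$.

*Upper bound.* Let $J=\lfloor1/(\eta\lambda)\rfloor$. For $i<J$, (9) and $s_i\le\frac14$ give $W_i\le\eta^2i$. So the first $J$ increments of $X$ have relative entropy at most $\sum_{i<J}W_i/v=o(1)$ with respect to independent coins of bias $\rho$.

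By Pinsker's inequality, $X_J$ is within $o(1)$ of $\mathrm{Bin}(J,\rho)$ in total variation. It therefore gives mass $o(1)$ to any set of $o(\sqrt J)$ points. This applies to its atoms of mass at least $J^{-1/2+\epsilon}$, and so $H(X_J)\ge(\frac12-o(1))\lambda$.

By exchangeability, $k^J$ is uniform given its empirical distribution. Lemma 4.5 and Stirling's formula then give $\liminf_NH(k^J)/N\ge H(X_J)$. Summing (3), conditioned on the constant $k^0$, over $j\ge J$ yields
$$\gamma\sum_{j\ge J}v_j\le\gamma K-H(X_J)\le\big(\tfrac12+o(1)\big)\lambda,$$
since $\gamma K\sim\lambda$. The first $J$ terms of $\mathbb E\Theta$ total $o(1)$, and $\gamma\sim\eta\sim\beta$. This proves the claim about the mean. Finally, $\operatorname{Var}\Theta=\sum_j\eta^2v_j^2\le\frac\eta4\,\mathbb E\Theta\to0$. □

## 8. A Fast, Nearly Fair and Efficient Mechanism

Charge each guest a fee $\varphi\in(0,\alpha)$, and divide it equally among the other $N-1$ players. This differs from the mechanism of [1], which pays only those at home. Under our variant, a player's receipts do not depend on her own action.

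**Corollary 8.1** For every $\alpha\in(0,1)$ and $\epsilon>0$, there is a fee $\varphi$ such that, for all $\beta>0$ and $\rho\in(0,1)$:

1. $T/N\Longrightarrow\Theta$.
2. From night $T$ on, total utility is $c\alpha$, the maximum possible.
3. From night $T$ on, any two players' nightly payoffs differ by at most $\epsilon$, provided $N>1+1/\epsilon$.

**Proof 8.2** The algorithm depends only on the payoff difference between going and staying home. So play is that of the original game with value $\alpha'=\alpha-\varphi$. Choose $\alpha'$ to be a quadratic irrational in $(0,\min(\alpha,\epsilon))$, and apply Theorem 7.1(b).

After sorting, a regular earns $\alpha'+(c-1)\varphi/(N-1)$, and everyone else earns $c\varphi/(N-1)$. These payoffs total $c\alpha$ and differ by $\alpha'-\varphi/(N-1)$. □

If speed is the only aim, the fee can be arbitrarily small, because quadratic irrationals are dense.

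## 9. Conclusion

With a fixed learning rate, exponential weights learners in the uniform SFBP always sort. The law of the sequence of guest lists on full nights does not depend on $\alpha$, but the waiting time between those nights depends on its arithmetic. The total is linear in $N$ for almost every $\alpha$. For rational $\alpha$ it is exponential, outside finitely many capacity ratios.

Two boundary cases remain open. When $\Lambda=0$, we have shown only that $T$ is subexponential. When $\limsup q_{i+1}/q_i^2$ is positive and finite, we have a linear bound but no limit law.

The asymptotic results also take $N\to\infty$ with $\beta$ fixed. At $\alpha=1/2$ and $\beta=0.01$, the bound $\Lambda\le\eta^2e^\eta/(32b^2)$ from Lemma 4.1(a) gives $\Lambda<10^{-6}$. The 100-player simulation in [1] therefore lies well outside the asymptotic regime. Learning rates that shrink with $N$ or with time need a separate analysis.
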